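# CONVERSE COMPARISON THEOREMS FOR ELIMINATION IN SIMPLIFIED MONOTONE NEWTON ITERATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For systems with an isotone M-matrix Jacobian, accurate elimination of unknowns never slows down the simplified monotone Newton iterations. We bound the gain. Suppose that the second derivatives are antitone, as in any quadratic system, and that two reductions together retain every unknown. Then the error of the original upper sequence after $k+l$ Newton steps is at most the sum of the reduced errors after $k$ and $l$ steps. We give the sharp form of this inequality for every updating steplength. For mildly nonlinear systems a similar inequality holds for the reductions to one unknown, with an optimal factor 2 in the number of steps. Without an additional hypothesis there is no converse: every isotone count of Jacobian updates, as a function of the retained set, occurs for some system, and choosing the best elimination is NP-hard.

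## 1. INTRODUCTION.

An elimination in a nonlinear system $Fy=0$ is called accurate when each unknown is removed by means of the equation with its own index. Milaszewicz and Abdel Masih proved that, in the setting of the monotone Newton theorem, this can only improve the Newton-Fourier iterates (See [11], and also [9]). In [1] they extended the result to simplified iterations, where the Jacobian is updated every $p$ steps. Related theorems compare Brown's and Newton's methods (See [5] and [10]). For positive polynomial systems, Esparza, Kiefer and Luttenberger showed that the auxiliary unknowns which make a system quadratic do not accelerate Newton's method (See [3]). Elimination is also used in practice to remove the unknowns that delay convergence (See [8]).

These comparison theorems tell which of two iterations is ahead, but not by how much. No bound on the gain holds for a single arbitrary elimination, since the eliminated equations may contain all the nonlinearity. We ask instead whether several reductions can all be fast, with each unknown retained in one of them, while the original iteration is slow. We know of no earlier result on this question.

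The answer depends on the class of systems. If the second derivatives are antitone, the number of Newton steps is subadditive in the set of retained unknowns, the tolerances being added as well. With steplength $p$, an asymptotic factor $2-1/p$ appears (Section 3). If the system is mildly nonlinear, as is the example in [1], no condition on second derivatives is needed. Up to a factor in the tolerance, the original iteration then takes about twice the total number of steps of the $n$ scalar reductions, or fewer (Section 4). Both theorems concern the upper sequence, and both step counts are sharp (Section 5). Finally, under the hypotheses of [1] alone, the monotonicity proved there is the only relation among the numbers of Jacobian updates required by the different reductions (Section 6).

## 2. THE REDUCED NEWTON-FOURIER ITERATIONS.

Inequalities and minima are taken componentwise, $\langle x,y\rangle:=\{z: x\le z\le y\}$, and $\|\cdot\|$ is the maximum norm. The following hypotheses are in force throughout.

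**(H)** $F=(f_1,\dots,f_n)$ is continuously differentiable near $\langle x^0,y^0\rangle\subset\mathbb R^n$, where $x^0_i<y^0_i$ for all $i$, and $Fx^0\le0\le Fy^0$. On this interval $F'$ is isotone and its values are nonsingular M-matrices.

Fix a steplength $p\ge1$. Our superscripts count single steps. Put $k':=p\lfloor (k-1)/p\rfloor$ for $k\ge1$, and $0':=0$. The simplified Newton-Fourier iterates are

$$y^k:=y^{k-1}-F'(y^{k'})^{-1}Fy^{k-1},\qquad x^k:=x^{k-1}-F'(y^{k'})^{-1}Fx^{k-1}.\tag{2.1}$$

The $p$ steps that share a Jacobian form a *block*.

**THEOREM 2.1.** *$F$ has exactly one root $y^*$ in $\langle x^0,y^0\rangle$. Moreover $x^k\uparrow y^*$, $y^k\downarrow y^*$ and $Fx^k\le0\le Fy^k$.*

PROOF: See [12], [13] and Theorems 2.1 and 2.3 in [1].

**We translate the unknowns so that $y^*=0$.** Each iterate is then its own error.

Recall some properties of a nonsingular M-matrix $A$. Its principal submatrices and Schur complements are nonsingular M-matrices. So is any $B\ge A$ with nonpositive off-diagonal entries, and $0\le B^{-1}\le A^{-1}$. Also,

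$$\text{if for every } i \text{ either } v_i\ge0 \text{ or } (Av)_i\ge0,\text{ then } v\ge0.\tag{2.2}$$

In particular, the mean of $F'$ over a segment in $\langle x^0,y^0\rangle$ is a nonsingular M-matrix.

Let $S\subset\{1,\dots,n\}$ be a nonempty set of *retained* indices, with complement $E$. Fix $y_S=u\in\langle x^0_S,y^0_S\rangle$. Since $f_i$ is nonincreasing in $y_j$ for $j\ne i$, the equations $f_i=0$, $i\in E$, satisfy (H) in the unknowns $y_E$. Let $G_Su\in\langle x^0,y^0\rangle$ be the vector formed by $u$ and their solution. The reduced system is $F_Su:=(FG_Su)_S=0$.

With $J:=F'(G_Su)$, implicit differentiation gives

$$G_S'(u)=\begin{pmatrix}I\\-J_{EE}^{-1}J_{ES}\end{pmatrix},\qquad F_S'(u)=J_{SS}-J_{SE}J_{EE}^{-1}J_{ES}.$$

The matrix $\Pi_S(u):=(I,\ -J_{SE}J_{EE}^{-1})$ satisfies

$$\Pi_S(u)Jv=F_S'(u)v_S\qquad\text{for all } v\in\mathbb R^n.\tag{2.3}$$

These formulas show that $G_S$ is isotone, that $G_S'$ and $\Pi_S$ are nonnegative and antitone, and that $F_S$ satisfies (H) on $\langle x^0_S,y^0_S\rangle$. Apply (2.1) to $F_S$, and denote the images of the iterates under $G_S$ by $x^k(S)$ and $y^k(S)$. Note that $Fy^k(S)\ge0$. By uniqueness, eliminating in several stages gives the same result as eliminating at once.

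**THEOREM 2.2.** *If $S\subset T$, then $x^k(T)\le x^k(S)\le0\le y^k(S)\le y^k(T)$ for all $k$.*

PROOF: Apply Theorems 3.1 and 3.3 in [1] repeatedly.

For $0\le z\le y\le w\le y^0$, define the remainder

$$R(w,y,z):=Fz-Fy+F'(w)(y-z).$$

It is nonnegative because $F'$ is isotone.

**LEMMA 2.3.** *(i) If $u,v\ge0$ and $u+v\le y^0$, then $F(u+v)\ge Fu+Fv$.*

*(ii) If $k\ge1$ and $i\in S$, then $f_i(y^k(S))\ge R_i\big(y^{k'}(S),y^{k-1}(S),y^k(S)\big)$.*

PROOF: For (i), integrate $F'(u+sv)v\ge F'(sv)v$ over $0\le s\le1$. For (ii), call the three points $w,y,z$. The vectors $Fy$ and $Fz$ vanish on $E$, so (2.3) gives

$$R_S\le\Pi_S(w_S)R=(Fz)_S-(Fy)_S+F_S'(w_S)(y-z)_S=(Fz)_S.\qquad\square$$

## 3. COMPLEMENTARY ELIMINATIONS.

In this section we add the following hypothesis.

**(C)** $F$ is twice continuously differentiable, and its second partial derivatives are antitone on $\langle0,y^0\rangle$.

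These derivatives are nonnegative by (H). Every quadratic system satisfies (C). So does every polynomial system $v=P(v)$ with nonnegative coefficients, iterated from $v=0$ and written as $Fy=P(v^*-y)-(v^*-y)$, where $v^*$ is the solution sought.

**THEOREM 3.1.** *Assume (H) and (C). Let $S_1,\dots,S_t$ be nonempty sets with union $U$, and let $k_1,\dots,k_t\ge0$ be integers, not all zero. Then*

$$y^m(U)\le\sum_{\nu=1}^t y^{k_\nu}(S_\nu)\qquad\text{for}\quad m:=\sum_{\nu=1}^t k_\nu+(p-1)\Big(\sum_{\nu=1}^t\lceil k_\nu/p\rceil-1\Big).\tag{3.1}$$

PROOF: Suppose first that $U=\{1,\dots,n\}$. Assign $m=0$ to the zero multi-index. The inequality holds in that case, because $y^0(S_\nu)$ agrees with $y^0$ on $S_\nu$. We proceed by induction on $\sum k_\nu$.

Let $Z$ be the sum of iterates in (3.1), and put

$$w:=y^{m'},\qquad y:=y^{m-1},\qquad z:=\min(Z,y).$$

We prove $y^m\le z$. Where $z_i=y_i$, we already have $y_i^m\le z_i$. By (2.2), it is enough to show, for each $i$ with $z_i=Z_i<y_i$, that $f_i'(w)(z-y^m)\ge0$. By (2.1), this quantity equals

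$$\Lambda(w,y,z):=f_i(y)-f_i'(w)(y-z).$$

Fix such an $i$, and choose $\nu$ with $i\in S_\nu$. Then $k_\nu\ge1$, since otherwise $Z_i\ge y_i^0$. Write

$$\bar w:=y^{k_\nu'}(S_\nu),\quad \bar y:=y^{k_\nu-1}(S_\nu),\quad \bar z:=y^{k_\nu}(S_\nu),\quad c:=\sum_{\mu\ne\nu}y^{k_\mu}(S_\mu).$$

Let $\hat w\ge\hat y\ge\hat z$ be the images of $\bar w,\bar y,\bar z$ under the map $v\mapsto\min(v+c,y^0)$.

Replacing $k_\nu$ by $k_\nu-1$ lowers $m$ by at least 1. Replacing it by $k_\nu'$ either gives the zero multi-index or lowers $m$ by at least $p$, and $m-p\le m'$. The inductive hypothesis therefore yields $y\le\hat y$ and $w\le\hat w$. We also have $z\le\hat z$ and $z_i=\hat z_i$. Hence

$$\Lambda(w,y,z)\ge\Lambda(\hat w,y,z)\ge\Lambda(\hat w,\hat y,z)\ge\Lambda(\hat w,\hat y,\hat z)=f_i(\hat z)-R_i(\hat w,\hat y,\hat z).\tag{3.2}$$

The first two inequalities use the isotonicity of $F'$, with $z\le y\le\hat y\le\hat w$. The third uses the sign of its off-diagonal entries.

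With $\xi_s:=z+s(y-z)$, the remainder can be written as

$$R_i(w,y,z)=\int_0^1\!\!\int_0^1 f_i''\big((1-\sigma)\xi_s+\sigma w\big)\big[(w-y)+(1-s)(y-z),\ y-z\big]\,d\sigma\,ds.$$

The points $\hat w,\hat y,\hat z$ lie above $\bar w,\bar y,\bar z$, respectively, while

$$0\le\hat w-\hat y\le\bar w-\bar y,\qquad 0\le\hat y-\hat z\le\bar y-\bar z.$$

Thus (C) and Lemma 2.3(ii) give

$$R_i(\hat w,\hat y,\hat z)\le R_i(\bar w,\bar y,\bar z)\le f_i(\bar z).\tag{3.3}$$

Next, $0\le\hat z-\bar z\le c$, with equality on the right in component $i$. We may therefore write $\hat z=\bar z+\sum_{\mu\ne\nu}c^\mu$, where $0\le c^\mu\le y^{k_\mu}(S_\mu)$, again with equality on the right in component $i$. The off-diagonal signs give $f_i(c^\mu)\ge f_i(y^{k_\mu}(S_\mu))\ge0$. By Lemma 2.3(i), $f_i(\hat z)\ge f_i(\bar z)$. Together with (3.2) and (3.3), this proves $\Lambda(w,y,z)\ge0$ and completes the induction.

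Now let $U$ be arbitrary. Differentiate $FG_Uu=(F_Uu,0)$ twice and multiply by $\Pi_U(u)$. The components of $G_U''$ in $U$ vanish, so (2.3) gives

$$F_U''(u)[a,b]=\Pi_U(u)\,F''(G_Uu)\,[G_U'(u)a,\ G_U'(u)b].$$

All factors are nonnegative and antitone, so $F_U$ satisfies (C). The case already proved, applied to $F_U$, gives (3.1) in the components belonging to $U$.

We can thus write $y^m(U)_U=\sum_\nu u^\nu$ with $0\le u^\nu\le y^{k_\nu}(S_\nu)_U$. Since $G_U0=0$ and $G_U'$ is antitone, $G_U$ is subadditive, by the argument of Lemma 2.3(i). It follows that

$$y^m(U)\le\sum_\nu G_Uu^\nu\le\sum_\nu y^{k_\nu}(S_\nu).\qquad\square$$

Let $N(S,\epsilon)$ be the least $k$ with $\|y^k(S)\|\le\epsilon$, and let $N(\epsilon)$ be this number for the original system.

**COROLLARY 3.2.** *Assume (H) and (C), and let $\epsilon>0$.*

*(i) If $p=1$ and $S,E$ are nonempty complementary sets, then $N(2\epsilon)\le N(S,\epsilon)+N(E,\epsilon)$.*

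*(ii) For any $p$ and any divisor $t$ of $n$, the mean of $N(S,\epsilon)$ over all sets with $n/t$ elements is at least*

$$\frac{N(t\epsilon)}{(2-1/p)\,t}-(p-1).$$

PROOF: Part (i) is immediate. For each partition into $t$ sets, (3.1) gives

$$N(t\epsilon)\le\sum_\nu\big((2-1/p)N(S_\nu,\epsilon)+p-1\big).$$

Averaging over the partitions into sets of equal size proves (ii). $\square$

REMARK 3.3. Up to the change of tolerance, eliminating $E$ saves no more Newton steps than are needed when $E$ alone is retained. For $p=1$, Theorem 3.1 was suggested by two known facts. Newton iterates for positive polynomial systems are sums over derivation trees of bounded Strahler number (See [4]). Also, the heights of complete subtrees of a two-coloured binary tree obey an additive Ramsey inequality (See, for instance, [2]). The proof above uses neither fact.

## 4. MILDLY NONLINEAR SYSTEMS.

We now drop (C), and suppose instead that

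$$f_j(y)=(Ay)_j+\varphi_j(y_j),\qquad 1\le j\le n,\tag{4.1}$$

with a constant matrix $A$. For $S=\{j\}$ we write $G_j$, $F_j$ and $y^k(j)$.

**THEOREM 4.1.** *Assume (H) and (4.1). Let $k_1,\dots,k_n\ge0$ be integers, and put $W:=\sum_j(k_j+k_j')\le2\sum_jk_j$. Then*

$$y^m\le\frac{m}{m-W}\sum_{j=1}^n y^{k_j}(j)\qquad\text{for every } m>W.$$

The proof charges each step of the original iteration to the scalar iterations. The following lemma bounds the charge received by one scalar block.

**LEMMA 4.2.** *Let $f$ be convex and continuously differentiable on $[0,a]$, with $f(0)=0$ and $0<f'\le\alpha$. Put $\Phi(t):=t-f(t)/\alpha$, and let $q\ge1$ be an integer. Suppose that $a\ge t_0\ge\dots\ge t_r>\Phi^q(a)$, and that $\omega_1,\dots,\omega_r\in[0,1]$ satisfy*

$$\omega_kf(t_k)\le f(t_k)-f(t_{k-1})+\alpha(t_{k-1}-t_k).\tag{4.2}$$

*Then $\sum_k\omega_k\le q$.*

PROOF: A small increase of $\alpha$ preserves the hypotheses. After making it, and extending $f$ linearly beyond $a$, we may assume that $\Phi$ is an increasing concave bijection of $[0,\infty)$. Let $\Psi$ be its inverse. The function $D(v):=\Psi(v)-v$ is nonnegative, increasing and convex. Put $\Psi_\beta(v):=v+\beta D(v)$. For $\beta,\gamma\in[0,1]$ we claim that

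$$\Psi_\beta\circ\Psi_\gamma\ge\Psi_{\beta+\gamma}\ \text{ if }\beta+\gamma<1,\qquad \Psi_\beta\circ\Psi_\gamma\ge\Psi\circ\Psi_{\beta+\gamma-1}\ \text{ otherwise}.\tag{4.3}$$

The first inequality holds because $D$ increases. With $d:=D(v)$, the second amounts to

$$\beta\,[D(v+\gamma d)-d]\ge D\big(v+(\beta+\gamma-1)d\big)-d.$$

This follows from convexity and $\beta+\gamma-1\le\beta\gamma$.

Set $v_k:=\Phi(t_k)$. Then (4.2) reads $v_{k-1}\ge\Psi_{\omega_k}(v_k)$. If $\sum\omega_k\ge q$, applying (4.3) from left to right gives

$$v_0\ge\Psi_{\omega_1}\circ\dots\circ\Psi_{\omega_r}(v_r)\ge\Psi^q(v_r).$$

Hence $t_r\le\Phi^q(t_0)\le\Phi^q(a)$, a contradiction. $\square$

PROOF OF THEOREM 4.1: Since $Fy^k\ge0$, property (2.2), applied to the mean Jacobian between the two points, gives $G_j(y_j^k)\le y^k$. Consequently $0\le f_j(y^k)\le F_j(y_j^k)$, and we may choose $\omega_j^k\in[0,1]$ with

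$$f_j(y^k)=\omega_j^k\,F_j(y_j^k).$$

Let $M(y):=\int_0^1F'(sy)\,ds$, so that $y=M(y)^{-1}Fy$. The matrix $M(y)^{-1}$ is nonnegative and antitone in $y$. Also $FG_j(t)=F_j(t)e_j$, where $e_j$ is the $j$-th unit vector. Therefore

$$y^k=\sum_j\omega_j^kF_j(y_j^k)\,M(y^k)^{-1}e_j\le\sum_j\omega_j^k\,G_j(y_j^k).$$

Call $j$ *open* at step $k$ if $y_j^k$ exceeds the $j$-th component of $y^{k_j}(j)$. Let $\Omega_k$ be the sum of $\omega_j^k$ over the open indices. We bound $G_j(y_j^k)$ by $y^k$ when $j$ is open, and by $y^{k_j}(j)$ otherwise. This gives

$$(1-\Omega_k)\,y^k\le\sum_jy^{k_j}(j).\tag{4.4}$$

It suffices to prove that $\sum_{k=1}^m\Omega_k\le W$. Indeed, some $k\le m$ then has $\Omega_k\le W/m$, and $y^m\le y^k$.

Fix $j$. If $k_j=0$, it is never open, so let $k_j\ge1$. Write $f:=F_j$ and $t_k:=y_j^k$, and let $s_0,s_1,\dots$ be the upper iterates for $f$. The components of $G_j$ are concave, its $j$-th component is the identity, and $a_{ji}\le0$ for $i\ne j$. Hence $f-\varphi_j=(AG_j)_j$ is convex. By (2.1) and (4.1),

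$$\begin{aligned}\omega_j^kf(t_k)&=\varphi_j(t_k)-\varphi_j(t_{k-1})+\varphi_j'(t_{k'})(t_{k-1}-t_k)\\&\le f(t_k)-f(t_{k-1})+f'(t_{k'})(t_{k-1}-t_k).\end{aligned}\tag{4.5}$$

For $b=0,p,\dots,k_j'$, put $q_b:=\min(p,k_j-b)$. Consider the steps $k\in\{1,\dots,m\}$ with $s_b\ge t_k>s_{b+q_b}$. They form an interval, and these intervals partition the steps at which $j$ is open.

Within the interval belonging to $b$, the steps with $t_{k'}\le s_b$ form a final subinterval. For them $t_{k-1}\le s_b$, and (4.5) implies (4.2) with $\alpha=f'(s_b)$. Lemma 4.2, with $a=s_b$, bounds their total weight by $q_b$.

If $b=0$, the interval has no other steps. If $b>0$, it has at most $p$ others, because $k'\ge k-p$, and each has weight at most 1. The total contribution of $j$ is thus at most $\sum_bq_b+k_j'=k_j+k_j'$. $\square$

REMARK 4.3. Taking $m=2W$ gives $N(2n\epsilon)\le4\sum_jN(\{j\},\epsilon)$; the case $W=0$ is trivial. If each scalar iteration reaches its root in $k_j$ steps, then $y^{W+1}=0$. If the Jacobian is never updated, then $k_j'=0$ and the factor 2 disappears from $W$. None of these bounds involves a Lipschitz constant or a condition number.

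## 5. TWO EXTREMAL EXAMPLES.

The first example shows that $m$ in (3.1) cannot be lowered by one, even if the right-hand side is multiplied by an arbitrary constant.

**THEOREM 5.1.** *For all $p,q\ge1$ there are a quadratic system satisfying (H) and complementary sets $S,T$ such that*

$$y^{qp}(S)=y^{qp}(T)=0,\qquad \|y^{m-1}\|=\|y^0\|=1,\qquad\text{where } m=2qp+(p-1)(2q-1).$$

PROOF: Let $x^0:=0$, $y^0:=(1,\dots,1)$ and $v_i:=1-y_i$. Given indices $1\le h(i)<i$, define

$$f_1:=1-v_1,\qquad f_i:=v_{i-1}v_{h(i)}-v_i\quad(2\le i\le n).$$

The Jacobian with respect to $y$ is unit lower triangular and isotone, with nonpositive off-diagonal entries. Also $F0=0$ and $Fy^0=e_1$, so (H) holds.

Say that $y$ is at *position* $a$ if its first $a$ components are 0 and the others are 1. For $a<n$ we then have $Fy=e_{a+1}$. Take a step from position $a$, with the Jacobian from position $\tilde a\le a$. Forward substitution shows that the decrement $d$ has $d_i=0$ for $i\le a$, and $d_{a+1}=1$. For $i>a+1$ it has $d_i=d_{i-1}$ if $h(i)\le\tilde a$, and $d_i=0$ otherwise.

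Thus a step advances the position by one, and continues over the following indices as long as $h(i)\le\tilde a$. By (2.3), a reduced step is such a step followed by recomputation of the eliminated unknowns. Recomputation advances the position over all the eliminated indices that immediately follow. The same happens at the starting point.

We arrange the indices in consecutive *segments*. A *short* segment is one index $i$, with $h(i)=i-1$. A *long* segment consists of $p$ indices $b+1,\dots,b+p$, all with $h(i)=b$. Each of $S$ and $T$ receives, $q$ times in succession, one long segment and then $p-1$ short ones. As the only exception, the first long segment of $S$ is replaced by the single index 1. The number of indices is then $n=m$.

The two lists are interleaved as follows. Start with the index 1 and the first long segment of $T$, and let the long segments alternate between the sets. After a long segment of one set, the other set is still owed some number $\beta\le p-1$ of short segments. Insert these and, if $\beta>0$, also $p-\beta$ short segments of the former set. After the last long segment, insert all the short segments still owed. Between consecutive long segments there are 0 or $p$ short ones. Hence every long segment after the index 1 has $b\equiv1\pmod p$.

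In the original iteration, step $k$ ends at position $k$. This follows by induction, because $h(k+1)>k'$ for $k<n$: in a short segment $h(k+1)=k$, and in a long one $h(k+1)=b=k'+1$. Therefore $y_n^{n-1}=1$.

In either reduced iteration, $k$ steps pass at least the first $k$ retained segments. The inductive step is clear for a segment with one index. A long segment comes up only at the beginning of a block. The Jacobian is then evaluated at a position $\tilde a\ge b$, so one step passes the whole segment. Both reduced iterations therefore reach the root within $qp$ steps. $\square$

The second example shows that the threshold $W$ in Theorem 4.1 is correct to within $n-1$ steps. In particular, the factor 2 is optimal for every $p$ and every $n\ge2$.

**THEOREM 5.2.** *Let $n\ge2$, $p,q\ge1$ and $\epsilon>0$. Put $k_1:=0$ and $k_j:=qp+1$ for $j\ge2$. There is a smooth system satisfying (H) and (4.1) such that*

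$$\Big\|\sum_jy^{k_j}(j)\Big\|\le\epsilon,\qquad \|y^m\|\ge1\quad\text{for } m=2(n-1)qp=W-(n-1).$$

PROOF: Fix $\gamma:=\min(\epsilon/3,1/2)$. Asymptotic notation refers to a parameter $\lambda\to\infty$, all other data being fixed. Put $\theta_l:=p\lambda^{-l-1}$. For $L\ge3$, choose a smooth concave function $\psi_L$ with $\psi_L(0)=0$ and the following slopes:

- $\psi_L'=\lambda^L$ on $[0,\theta_L]$, called *level $L$*;
- $\psi_L'=\lambda^l$ on $[(1+1/\lambda)\theta_{l+1},\theta_l]$, called *level $l$*, for $2\le l<L$;
- $\psi_L'=0$ on $[(1+1/\lambda)\theta_2,\infty)$, called the *flat region*.

On $[0,\infty)$ we have $0\le\psi_L\le2pL/\lambda=o(1)$. With $L:=2q+1$ and $v:=y^0-y$, define

$$\begin{aligned}f_1&:=2\gamma-v_1-\gamma\,\psi_{4nq}(v_1/\gamma),\\ f_j&:=c_j-v_j-\psi_L(v_j)\qquad(2\le j\le n),\end{aligned}$$

where the *inputs* are $c_2:=1-\gamma+v_1$ and $c_j:=v_{j-1}$ for $j\ge3$. Hypothesis (H) holds for $0\le v\le(\gamma\cdot2,2,\dots,2)$. At the root, $v_1=2\gamma+o(1)$ and $v_j=1+\gamma+o(1)$ for $j\ge2$. We choose $y^0$ so that this root is $y=0$.

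For $j\ge2$, a step takes the form

$$\big(1+\psi_L'(v_j^{k'})\big)(v_j^k-v_j^{k-1})=c_j^k-v_j^{k-1}-\psi_L(v_j^{k-1}).$$

This has three consequences.

(a) Suppose a block starts at level $l$, with input $c+o(1)$ throughout, where $c>0$ is constant. It ends at $(c+o(1))\theta_{l-1}$. This point is at level $l-1$ if $c<1$, and at level $l-2$ if $c>1$. Here a level below 2 means the flat region.

(b) If a block starts in the flat region, then $v_j^k=c_j^k+o(1)$ from its first step on.

(c) Starting from 0, a bounded number of steps with input $O(\lambda^{-2})$ moves $v_j$ by $O(\lambda^{-L-2})=o(\theta_L)$. The unknown therefore stays at level $L$.

In the reduction to an unknown $j\ge2$, the input is the constant $1+\gamma+o(1)$. By (a), the flat region is reached after $q$ blocks. One more step gives the root, so $y^{k_j}(j)=0$. For $j=1$ we have $\|y^0(1)\|=2\gamma+o(1)\le\epsilon$.

Now consider the first $2(n-1)q$ blocks of the original iteration. Rule (a) applies to $v_1/\gamma$ with input 2. This unknown starts at level $4nq$, so $v_1=o(1)$ throughout. Hence $c_2=1-\gamma+o(1)$, and $v_2$ descends only one level per block. It is $O(\lambda^{-2})$ up to the end of block $2q$, and equals $1-\gamma+o(1)$ afterwards, by (b). By (c), the later unknowns are still at level $L$ at the end of block $2q$.

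The same argument applies in turn to $v_3,\dots,v_n$. After $2(n-1)q$ blocks we still have $v_n=O(\lambda^{-2})$. Thus $y_n^m=1+\gamma+o(1)$, and it remains to take $\lambda$ large. $\square$

## 6. AN EXAMPLE WITH PRESCRIBED ITERATION COUNTS.

By Theorem 2.2, the number of Jacobian updates needed by a reduced iteration is an isotone function of the retained set. Under (H) alone, this is its only property. The statement is in the spirit of the realization theorem for GMRES in [6].

**THEOREM 6.1.** *Let $K$ assign a nonnegative integer to each nonempty subset of $\{1,\dots,n\}$, with $K(S)\le K(T)$ whenever $S\subset T$. Let $P\ge1$. There is a smooth system in $n$ unknowns, satisfying (H) on $[-1,1]^n$, such that for every nonempty $S$ and every steplength $p\le P$:*

*(i) $x_i^k(S)\le-3/4$ and $y_i^k(S)\ge3/4$ for $i\in S$ and $k\le pK(S)$;*

*(ii) $x^k(S)=y^k(S)=0$ for $k>pK(S)$.*

PROOF: Choose a finite family $\mathcal F$ of pairs $(l,T)$, with $l\ge1$ and $T$ nonempty, that has the following property. For all $S$ and $l\ge1$, it contains a pair $(l,T)$ with $T\subset S$ if and only if $l\le K(S)$. The family of all pairs with $l\le K(T)$ will do. Put

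$$\mu:=\max(1,|\mathcal F|),\qquad\delta:=\frac1{8n\mu},\qquad\lambda:=\frac{17P}{\delta}.$$

Let $\chi$ be a smooth convex function that vanishes on $(-\infty,0]$, with $\chi'(1/2)\ge1/2$ and $\chi'(1)\le1$. With $v_i:=1-y_i$, define

$$f_i(y):=y_i-\frac1{4n}\sum_{j\ne i}y_j+\delta\sum_{(l,T)\in\mathcal F}\chi\Big(1-\lambda^lv_i-2\sum_{j\in T}v_j\Big).\tag{6.1}$$

The linear part $A$ is a strictly diagonally dominant M-matrix. On $[-1,1]^n$ all arguments of $\chi$ are at most 1. Hence $F'$ is isotone, $F'\ge A$, and the off-diagonal entries are at most $-1/(4n)+2\delta\mu=0$. The nonlinear terms are nonnegative and vanish for $y\le0$. Thus (H) holds, and the root is 0.

Fix $S$ and $y_S=u$. The solution of the linear equations $(Ay)_E=0$ has $|y_i|\le1/4$ for $i\in E$. At this point every term with $i\in E$ or $T\not\subset S$ has a negative argument. The point is therefore $G_Su$. It follows that $F_S$ consists of the Schur complement $A_S$ and the terms with $T\subset S$.

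Since $|(A_Su)_i-u_i|\le1/4$, the row sums of $A_S$ are positive. Its diagonal entries are at most 1. Moreover,

$$\|F_Su\|\le2,\qquad (F_Su)_i\ge u_i-1/4.\tag{6.2}$$

Say that a pair $(x,y)$ of reduced iterates is at *stage $l$* if both of the following hold:

- $1+x_i\le\lambda^{-l}/4$ and $1-y_i\le\lambda^{-l}/4$ for all $i\in S$;
- every term of $F_S$ with first index greater than $l$ has a nonpositive argument at $y$.

The starting pair is at stage $K(S)$. We show that a block leads from stage $l$ to stage $l-1$ whenever $1\le l\le K(S)$.

Let $J:=F_S'(y)$, and choose $(l,T)\in\mathcal F$ with $T\subset S$. In every row, the corresponding argument is at least $3/4-n/(2\lambda)\ge1/2$. The row sums of $J$ are therefore at least $\delta\lambda^l/2$, so $\|J^{-1}\|\le2/(\delta\lambda^l)$. By (6.2), the block moves either sequence by at most $4P/(\delta\lambda^l)$. Since $1/4+4P/\delta\le\lambda/4$, the first condition of stage $l-1$ holds after the block.

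On the other hand, $J_{ii}\le1+\delta\mu(\lambda^l+2)\le\lambda^l/2$. The first decrement $d\ge0$ of the upper sequence satisfies $J_{ii}d_i\ge(Jd)_i\ge1/2$, by (6.2). Hence $d_i\ge\lambda^{-l}$, and all arguments with first index $l$ become nonpositive. This proves the second condition.

After $K(S)$ blocks the pair is at stage 0, which gives (i) by monotonicity. At that stage $F_S$ is linear on $\langle x,y\rangle$ and $F_S'(y)=A_S$. The next step gives (ii). $\square$

**COROLLARY 6.2.** *Fix integers $p,c\ge1$. Given an integer $r<n$ and a piecewise quadratic system of the form (6.1), with rational data and satisfying (H), it is NP-hard to distinguish between the following cases:*

*(a) some accurate elimination of $r$ unknowns makes both sequences reach the root in one step;*

*(b) for every accurate elimination of $r$ unknowns, both errors are at least $3/4$ after $n^c$ steps.*

PROOF: The preceding proof needs only that $\chi$ be continuously differentiable, so we may take $\chi(t):=\max(t,0)^2/2$. Given a graph on $n$ vertices, let $\mathcal F$ consist of the pairs $(l,T)$ with $l\le n^c$ and $T$ an edge, and let $P:=p$. Then $K(S)=0$ if $S$ is independent, and $K(S)=n^c$ otherwise. The system (6.1) has polynomial size in binary notation. Case (a) holds if the graph has a vertex cover with $r$ elements, and case (b) holds otherwise. The vertex cover problem is NP-complete (See [7]). $\square$

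REMARK 6.3. Take $n=2$, $K(\{1\})=K(\{2\})=0$, and $K(\{1,2\})$ large. Eliminating either unknown solves the system in one step, whereas the original iteration is arbitrarily slow. Thus neither (C) in Theorem 3.1 nor (4.1) in Theorem 4.1 can be omitted. The systems of Theorems 5.2 and 6.1 have very large derivatives near $y^0$, and we make no corresponding claim for uniformly well conditioned systems.
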